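# On the Onset of Outage in Interference Channels with Gradual Data Arrival

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the outage level $\epsilon(\lambda)$ of a two-user discrete memoryless interference channel whose asynchronous transmitters receive their data gradually at rate $\lambda$. Moshksar introduced this quantity, bounded it from above, and asked for better schemes and for a converse. Let $\lambda^*$ be the largest value of $\min_i I(\boldsymbol x_i;\boldsymbol y_i|\boldsymbol x_{3-i})$ over independent inputs, and let $\lambda=\lambda^*+\gamma$ with $\gamma\downarrow0$. If the maximizer is unique, has full support and is nondegenerate, we prove that $\epsilon(\lambda)\ge 2^{-O(\log^2(1/\gamma))}$. Suppose also that conditioning on the interfering symbol never changes the mutual information and that the idle symbols are suitably chosen. Then $\epsilon(\lambda)=2^{-\Theta(\log^2(1/\gamma))}$ if time sharing near the maximizer gives a second-order gain, and $\epsilon(\lambda)=\gamma^{\Theta(1)}$ if it gives a second-order loss in every direction. For the collision channel with $Q$ packet symbols per user, the outage level is $\Theta(\gamma)$ for $2\le Q\le7$ and $2^{-\Theta(\log^2(1/\gamma))}$ for $Q\ge8$. On this channel the earlier upper bound stays bounded away from zero.

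**Index Terms:** Collision Channel, Converse, Gradual Data Arrival, Interference Channel, Outage Level, Time Sharing.

## I. Introduction

Time sharing is the simplest way for two Tx-Rx pairs to manage interference, but it needs a common time reference. For backlogged transmitters, the price of losing that reference is classical. On a multiple access channel, time sharing survives offsets that are negligible compared with the block length [3] and is lost under total asynchrony [4], [5]. Other offset distributions are treated in [6], and the collision channel in [7].

Moshksar [1], [2] considered interference channels in which the data arrive gradually. In [1] the offset is random, each user must finish essentially when its last bit arrives, and $\epsilon(\lambda)$ is the least probability of an offset at which decoding fails. That paper bounds $\epsilon(\lambda)$ from above by a block transmission scheme. Its converse concerns only rates that a user cannot sustain even when its receiver knows the interference. It leaves two questions open: how far the scheme can be improved, and how $\epsilon(\lambda)$ can be bounded from below.

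We answer both questions at the rates where outage first appears, for the classes of channels defined in Section II. Our work differs from [1] in two respects:

1. The bound of [1] is at least linear in the excess rate $\gamma$. When time sharing gives a second-order gain, we achieve an outage level smaller than every power of $\gamma$. The users time-share with a period that shrinks as their deadlines approach.
2. We prove lower bounds that hold for all codes. They show that the order of the exponent achieved by this scheme, $\log^2(1/\gamma)$, cannot be improved.

We borrow two standard tools, random tree codes [8] and the energy-increment argument behind regularity lemmas [9].

Section II gives the model and the main theorem. Section III states necessary conditions and sufficient conditions for successful communication. Section IV proves the lower bounds, and Section V presents the scheme. Section VI treats the collision channel, and Section VII lists open problems.

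## II. System Model and Problem Formulation

We use the model of [1]. The channel is memoryless, has finite alphabets and has no feedback. Random variables are bold, logarithms have base 2, and $i'=3-i$.

Source $i$ is activated in slot $\lceil \boldsymbol d_in\rceil$, where $\boldsymbol d_1,\boldsymbol d_2$ are independent and uniform on $[0,D]$. The two sources are independent, and each produces $n$ independent fair bits. In each slot, independently, a batch of $k_0$ bits arrives with probability $\lambda/k_0$. Reference [1] takes $k_0=1$. A larger fixed $k_0$, as in [2], merely permits $\lambda>1$.

Tx $i$ is active for $\boldsymbol T_{i,n}$ slots from its activation and sends a fixed idle symbol $x_i^*$ at all other times. Its input in any slot depends only on the time since activation and on the arrivals so far, and not on $\boldsymbol d_1,\boldsymbol d_2$. Rx $i$ estimates the $n$ bits from its outputs during this activity period, with bit-error-rate $p_{i,n}(d_1,d_2)$. The outage level is
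$$\epsilon(\lambda):=\inf\ \max_{i=1,2}\ \Pr\Big(\limsup_{n\to\infty}p_{i,n}(\boldsymbol d_1,\boldsymbol d_2)>0\Big),\tag{1}$$
where the infimum is over all code sequences with $n/\boldsymbol T_{i,n}\to\lambda$ almost surely for $i=1,2$.

For independent inputs with laws $\pi=(\pi_1,\pi_2)$, put
$$I_i(\pi_i,\pi_{i'}):=I(\boldsymbol x_i;\boldsymbol y_i),\qquad J_i(\pi_i,\pi_{i'}):=I(\boldsymbol x_i;\boldsymbol y_i|\boldsymbol x_{i'}).\tag{2}$$
These are called $C_i$ and $C_{i,i'}$ in [1]. The function $J_i$ is continuous, concave in $\pi_i$ and affine in $\pi_{i'}$. It is smooth where both laws have full support. Define
$$\lambda^*:=\max_\pi\min\{J_1,J_2\}.\tag{3}$$

All derivatives below are taken along the probability simplices. Consider two conditions:

- **(R1)** The maximum in (3) is attained at a single pair $\pi^\circ$. Both laws have full support, and $J_1=J_2=\lambda^*$ there.
- **(R2)** At $\pi^\circ$, each $J_i$ has a nonzero gradient and a negative definite Hessian with respect to $\pi_i$.

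Under these conditions the full gradients of $J_1$ and $J_2$ at $\pi^\circ$ point in opposite directions, since otherwise both functions could be increased. Hence there are weights $\mu_1,\mu_2\ge1$ for which $F:=\mu_1J_1+\mu_2J_2$ is stationary at $\pi^\circ$. We call the channel *regular* if it satisfies (R1), (R2) and the usual second-order condition for (3):

- **(R3)** $\nabla^2F(\pi^\circ)$ is negative definite on the hyperplane orthogonal to $\nabla J_1(\pi^\circ)$.

We call $\pi^\circ$ a *peak* if $\nabla^2F(\pi^\circ)$ is negative definite, and a *saddle* if it has a positive eigenvalue. At a saddle, synchronous users would gain by time sharing between input pairs close to $\pi^\circ$.

We call the channel *transparent* if $I_i=J_i$ for both $i$ and all $\pi$. For such channels, [1, Theorem 1] gives $\epsilon(\lambda)=0$ for $\lambda<\lambda^*$. Our upper bounds assume that the idle symbols satisfy
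$$J_i(\pi_i^\circ,\delta_{x^*_{i'}})>\lambda^*,\qquad i=1,2,\tag{4}$$
where $\delta_x$ is the point mass at $x$. Every regular channel has such symbols, because $J_i(\pi_i^\circ,\cdot)$ is affine, is not constant, and equals $\lambda^*$ at an interior point.

**Theorem 1.** *Fix a regular channel and $D>0$, and let $\lambda=\lambda^*+\gamma$. There are constants $c,C>0$ such that the following hold for all sufficiently small $\gamma>0$.*

1. *$\epsilon(\lambda)\ge2^{-C\log^2(1/\gamma)}$.*
2. *If $\pi^\circ$ is a peak, then $\epsilon(\lambda)\ge\gamma^C$. If $\pi^\circ$ is a global maximizer of $F$, then $\epsilon(\lambda)\ge c\gamma$.*
3. *If the channel is transparent and (4) holds, then $\epsilon(\lambda)\le C\gamma$. If in addition $\pi^\circ$ is a saddle, then $\epsilon(\lambda)\le2^{-c\log^2(1/\gamma)}$.*

*Proof.* Parts 1 and 2 are proved in Section IV, and part 3 in Section V. ∎

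Below, $c$ and $C$ denote positive constants that depend only on the channel and $D$. They may change from line to line.

## III. Conditions for Successful Communication

We measure each user's time *backwards* from its deadline, in units of $n/\lambda$ slots. The deadline is then $\tau=0$ and the activation time is $\tau=1$. When user $i$ is at time $\tau$, user $i'$ is at time $\tau+s$, where $s=\lambda(d_{i'}-d_i)$ is the *shift*. A positive shift means that user $i$ finishes first. Put $\alpha:=\lambda D$.

A *profile* is a measurable map $\tau\mapsto\pi_i(\tau)$ from $\mathbb R$ to the input laws of Tx $i$. The bits that arrive in the last $t$ units of time must also be sent in those units. This gives a necessary condition.

**Proposition 1.** *Let $\varepsilon>\epsilon(\lambda)$ and $\beta:=12\alpha\varepsilon$. There are profiles $\pi_1,\pi_2$ and a set $\mathcal B$ of Lebesgue measure at most $\beta$ such that*
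$$\int_0^tJ_i\big(\pi_i(\tau),\pi_{i'}(\tau+s)\big)\,d\tau\ge\lambda t-\beta\tag{5}$$
*for $i=1,2$, all $t\in[0,1]$ and all $s\in[-\alpha/2,\alpha/2]\setminus\mathcal B$.*

*Proof.* See Appendix A. ∎

**Proposition 2.** *Let each $\pi_i$ be a step function with finitely many steps on $[0,1)$ and equal to $\delta_{x_i^*}$ elsewhere. Suppose that for some $\lambda'>\lambda$ and $s_0>0$,*
$$\int_0^tI_i\big(\pi_i(\tau),\pi_{i'}(\tau+s)\big)\,d\tau\ge\lambda' t\tag{6}$$
*for $i=1,2$, all $t\in[0,1]$ and all $|s|\ge s_0$. Then $\epsilon(\lambda)\le2s_0/\alpha$.*

*Proof.* See Appendix B. ∎

From now on the channel is regular. For a perturbation $u=(u_1,u_2)$ such that $\pi^\circ+u$ is a pair of laws, write
$$\Phi_i(u_i,u_{i'}):=\mu_i\big(J_i(\pi_i^\circ+u_i,\pi_{i'}^\circ+u_{i'})-\lambda^*\big)=a_i(u_i)-a_{i'}(u_{i'})+R_i(u_i,u_{i'}).\tag{7}$$
Here $a_i\neq0$ is the differential of $\Phi_i$ at $0$ in its first argument. Since $F$ is stationary, the differential in the second argument is $-a_{i'}$. Thus $R_i$ vanishes to second order at $0$. We use Euclidean norms.

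**Lemma 1.** *There is $r>0$ with the following properties.*

*(i) For all $u$, we have $R_i(u_i,u_{i'})=R_i(u_i,0)+\langle g_i(u_i),u_{i'}\rangle$, where*
$$\|g_i(u_i)\|\le C\|u_i\|,\qquad -C\|u_i\|^2\le R_i(u_i,0)\le-c\|u_i\|^2 .$$

*(ii) If $\|u\|\le r$ and $\boldsymbol v$ is any random perturbation of $\pi_i^\circ$ with mean $u_i$, then*
$$\mathbb E\,R_i(\boldsymbol v,u_{i'})\le R_i(u_i,u_{i'})-c\,\mathbb E\|\boldsymbol v-u_i\|^2.$$

*(iii) If $\|u\|\le r$, then*
$$R_1(u_1,u_2)+R_2(u_2,u_1)\le C\big(a_1(u_1)-a_2(u_2)\big)^2-c\|u\|^2.$$
*At a peak, the first term on the right can be omitted.*

*Proof.* By (R2), for small $r$ the Hessian of $R_i$ in its first argument is uniformly negative definite on the ball of radius $2r$. Let $\|u\|\le r$. The concave function $R_i(\cdot,u_{i'})$ lies below its tangent plane at $u_i$. The gap is at least $cd^2$ at distance $d\le r$, and it is nondecreasing along rays from $u_i$. Since the simplex is bounded, the gap is at least $cd^2$ everywhere, with a smaller $c$. This gives (ii) and the last inequality in (i).

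The rest of (i) holds because $R_i$ is bounded, affine in its second argument, smooth near $0$, and vanishes there to second order.

For (iii), the hyperplane in (R3) is the kernel of $a_1-a_2$. Hence $\nabla^2F(\pi^\circ)$ becomes negative definite after we subtract a large multiple of $(a_1-a_2)^2$. At a peak nothing needs to be subtracted. Now apply Taylor's theorem to $R_1+R_2=F(\pi^\circ+u)-F(\pi^\circ)$. ∎

## IV. Lower Bounds on the Outage Level

Fix $\varepsilon>\epsilon(\lambda)$, take the profiles of Proposition 1, and put $\Delta(\tau):=\pi(\tau)-\pi^\circ$. Call a shift *good* if it lies in $[-\alpha/2,\alpha/2]\setminus\mathcal B$. Since $\mu_i\ge1$, for good $s$ and $t\in[0,1]$ we have
$$\int_0^t\Phi_i\big(\Delta_i(\tau),\Delta_{i'}(\tau+s)\big)\,d\tau\ge\gamma t-\beta,\tag{8}$$
where from now on $\beta$ denotes $12\alpha\varepsilon\max_i\mu_i$. It suffices to bound $\beta$ from below.

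Suppose first that $\pi^\circ$ maximizes $F$ globally, so that $\Phi_1+\Phi_2\le0$. Let $s>0$ and $-s$ both be good. Add (8) for user 1 at shift $s$ and for user 2 at shift $-s$, both with $t=1$. Apart from end pieces of length $s$, the two integrals involve the same input pairs, so $2\gamma-2\beta\le Cs$. Hence either $\beta\ge\gamma/2$, or $\mathcal B$ contains one of $\pm s$ for each $0<s<\gamma/C$. In both cases $\beta\ge c\gamma$. This proves the second claim of part 2.

For the other bounds we follow the profile across scales. Define
$$\bar\Delta(T):=\frac1T\int_0^T\Delta,\qquad V(T):=\gamma+\frac1T\int_0^T\|\Delta\|^2,\qquad m(T):=\sum_ia_i(\bar\Delta_i(T)).$$
Note that $|m(T)|\le C\sqrt{V(T)}$. We work in the range of scales
$$\mathcal R:=[\beta/\gamma^3,\,T_{\max}],\qquad T_{\max}:=\min\{1,\alpha/2\}.$$
We show that the bounded quantity $m$ must decrease repeatedly across $\mathcal R$, so $\mathcal R$ cannot contain too many scales.

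**Lemma 2.** *For $t\le T$ in $\mathcal R$,*
$$\frac1t\int_0^t\Phi_i\big(\Delta_i(\tau),\bar\Delta_{i'}(T)\big)\,d\tau\ge-Ct/T,\tag{9}$$
$$m(T)\le m(t)-c\,(V(t)-\gamma)+C\sqrt{V(t)}\,\|\bar\Delta(T)\|+Ct/T.\tag{10}$$

*Proof.* Divide the left side of (8) by $t$ and average over $s\in[0,T]$. The result is at least $\gamma-\beta/t-C\beta/T$, which is nonnegative for small $\gamma$. The function $\Phi_i$ is affine in its second argument with bounded slope, and the average of $\Delta_{i'}(\tau+s)$ is $\bar\Delta_{i'}(T)+O(t/T)$. This gives (9). Summing (9) over $i$ and using (7) and Lemma 1(i) gives (10). ∎

**Lemma 3.** *Fix $v\in(0,1)$. For sufficiently small $\gamma$, every interval $[\gamma^2T',T']\subseteq\mathcal R$ contains a scale $T$ with*
$$V(T)\le v,\qquad V(T/2)\ge V(T)/2.\tag{11}$$

*Proof.* Fix a small $\omega>0$. By the pigeonhole principle, among the first $O_\omega(1)$ scales $T'\omega^j$ there are two, $t<t'$, with $\|\bar\Delta(t)-\bar\Delta(t')\|\le\omega$. Then (9) and concavity give $\Phi_i(\bar\Delta_i(t),\bar\Delta_{i'}(t))\ge-C\omega$ for both $i$.

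By (R1) and compactness, $\bar\Delta(t)$ tends to $0$ as $\omega\to0$, uniformly over profiles. So do $\bar\Delta(t')$, $m(t)$ and $m(t')$. For $\omega$ small enough in terms of $v$, (10) therefore gives $V(t)\le\gamma+v/2\le v$.

Now halve $t$ as long as $V(t/2)<V(t)/2$. Since $V\ge\gamma$, this stops after at most $\log(1/\gamma)$ steps. The final scale satisfies (11), and for small $\gamma$ it is at least $\gamma^2T'$. ∎

The next lemma is the main step. Put $\theta:=1$ if $\pi^\circ$ is a peak and $\theta:=1/2$ otherwise.

**Lemma 4.** *There are constants $v_0,c_0>0$ with the following property. If $T\in\mathcal R$ satisfies (11) with $v\le v_0$, then some $s\in[V(T)^\theta T,\,T]$ satisfies*
$$m(s)-m(T)\ge c_0V(T)^{1-\theta}.\tag{12}$$

*Proof.* Rescale time so that $T=1$, and write $V=V(1)$. The bad shifts in $[0,1]$ now have measure at most $\gamma^3$. Put $A_i(t):=\int_0^ta_i(\Delta_i)$. For good $s\ge0$ and $0\le t\le1-s$, inequality (8) gives
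$$A_i(t)+A_{i'}(s)-A_{i'}(t+s)+\int_0^tR_i\big(\Delta_i(\tau),\Delta_{i'}(\tau+s)\big)d\tau\ge\gamma t-\gamma^3.\tag{13}$$
Only $[0,1]$ is involved, so in this proof we set $\Delta=0$ on $(1,\infty)$. Then $\|\Delta\|_2^2\le V$, where $\|\cdot\|_2$ is the norm of $L^2[0,\infty)$. Let $K$ be a large power of two, to be chosen at the end. The constants $c,C$ do not depend on $K$.

*Step 1: the users stay balanced.* By Lemma 1(i), the integral in (13) is $O(V)$. Choose a good $s\le2\gamma^3$ and apply (13) to both users. Since each $A_i$ is Lipschitz,
$$|A_1(t)-A_2(t)|\le CV,\qquad 0\le t\le1.\tag{14}$$

*Step 2: choice of a resolution.* Let $h_0\in[V^\theta,2V^\theta)$ be a power of two, and let $h_j:=K^{2j}h_0$ for $0\le j\le K$. Since $h_K\le2K^{2K}\sqrt V$, we can take $v_0$ so small in terms of $K$ that
$$h_K\le1/K,\qquad h_K^{3/2}\sqrt V\le V/K.$$

Let $\Pi_j$ replace a function by its averages over the dyadic intervals of length $h_j$. The differences $\Pi_j\Delta-\Pi_{j+1}\Delta$ are orthogonal. Hence some $j<K$ has $\|\Pi_j\Delta-\Pi_{j+1}\Delta\|_2^2\le V/K$. Put
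$$u:=\Pi_{j+1}\Delta,\qquad h:=h_{j+1},\qquad \ell:=h/K=Kh_j,\qquad (S\phi)(\tau):=\frac1\ell\int_\ell^{2\ell}\phi(\tau+s)\,ds.$$
We claim that
$$\|S\Delta-u\|_2\le C\sqrt{V/K}.\tag{15}$$
To see this, write $S\Delta-u=S(\Delta-\Pi_j\Delta)+S(\Pi_j\Delta-u)+(Su-u)$ and bound the three terms.

- The function $\Delta-\Pi_j\Delta$ integrates to zero on each dyadic interval of length $h_j$. So only two end pieces of the window, of total length at most $2h_j$, contribute to $S$. By Cauchy–Schwarz, the first term has squared norm at most $(2h_j/\ell)V=2V/K$.
- The operator $S$ is a contraction, so the second term has squared norm at most $V/K$.
- The function $u$ is constant on dyadic intervals of length $h$. Hence $\|u(\cdot+s)-u\|_2^2\le4(s/h)V\le8V/K$ for $0\le s\le2\ell$, which bounds the third term.

Next, $\|u(\tau)\|^2\le V/h\le K^{-2}$, so Lemma 1(ii) and (iii) apply to $u(\tau)$ once $K\ge1/r$. By (14), $|a_1(u_1)-a_2(u_2)|\le CV/h$. If $\theta=1/2$, this is at most $C\sqrt V/K^2$. If $\theta=1$, this quantity is absent from Lemma 1(iii). In both cases, at every $\tau$,
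$$R_1(u_1,u_2)+R_2(u_2,u_1)\le CV/K-c\|u\|^2.\tag{16}$$

*Step 3: averaging the constraints.* Fix a good $s\in[\ell,2\ell]$. Sum (13) over $i$ and integrate over $t\in[0,1-s]$. The right side becomes at least $\gamma/2$.

Put $A:=A_1+A_2$, so that $A(t)=tm(t)$. By Cauchy–Schwarz, $|A(t)-A(t')|\le C\sqrt{|t-t'|V}$. The linear terms therefore contribute
$$(1-s)A(s)+\int_0^sA-\int_{1-s}^1A=s\big(m(s)-m(1)\big)+O(s^{3/2}\sqrt V).$$

The terms $R_i$ acquire the weight $\max\{1-s-\tau,0\}$. Let $\psi$ be the image of the function $1-\tau$ on $[0,1]$ under $\Pi_{j+1}$. Replacing the weight by $\psi$ costs $O(hV)$. We obtain
$$s\big(m(s)-m(1)\big)\ge\frac\gamma2-U(s)-\frac{CV}K,\tag{17}$$
where
$$U(s):=\int_0^1\psi(\tau)\sum_iR_i\big(\Delta_i(\tau),\Delta_{i'}(\tau+s)\big)d\tau .$$

We now average $U$ over all of $[\ell,2\ell]$:
$$\begin{aligned}
\frac1\ell\int_\ell^{2\ell}U&\overset{(a)}=\int_0^1\psi\sum_iR_i(\Delta_i,S\Delta_{i'})\\
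&\overset{(b)}\le\int_0^1\psi\sum_iR_i(\Delta_i,u_{i'})+\frac{CV}{\sqrt K}\\
&\overset{(c)}\le-c\int_0^1\psi\,\big(\|u\|^2+\|\Delta-u\|^2\big)+\frac{CV}{\sqrt K}\\
&\overset{(d)}=-c\int_0^1\psi\,\|\Delta\|^2+\frac{CV}{\sqrt K}.
\end{aligned}$$
Here $(a)$ holds because $R_i$ is affine in its second argument, and $(b)$ follows from Lemma 1(i) and (15). For $(c)$, apply Lemma 1(ii) on each dyadic interval of length $h$, where $\psi$ and $u$ are constant, and then apply (16). Step $(d)$ is orthogonality on the same intervals.

The bad shifts fill a fraction at most $\gamma^3/\ell\le1/K$ of $[\ell,2\ell]$, and $|U|\le CV$. So at some good $s$, $U(s)$ obeys the same upper bound with a larger $C$. Since $\psi\ge1/2$ on $[0,1/2)$, inequalities (17) and (11) give
$$s\big(m(s)-m(1)\big)\ge cV(1/2)-CV/\sqrt K\ge cV/2-CV/\sqrt K.$$
Fix $K$ so that the right side is at least $cV/4$. Since $V^\theta\le s\le h_K\le2K^{2K}V^\theta$, (12) follows. ∎

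We can now finish the lower bounds. Fix a small $v\le v_0$, and suppose that $\mathcal R$ contains $[\gamma^{4M}T_{\max},T_{\max}]$ for an integer $M$. Lemma 3 gives scales $T_1<\dots<T_M$ in $\mathcal R$ that satisfy (11) and $T_k\le\gamma^2T_{k+1}$. Let $s_k$ be the scale that Lemma 4 assigns to $T_k$, and put
$$V_k:=V(T_k),\qquad y_k:=m(s_k),\qquad \eta_k:=y_k-m(T_k)\ge c_0V_k^{1-\theta}.$$

We have $s_{k+1}\ge\gamma T_{k+1}\ge T_k/\gamma$. Also, $\|\bar\Delta(s_{k+1})\|^2\le V_{k+1}T_{k+1}/s_{k+1}\le v^{1-\theta}$. So (10) gives, for either value of $\theta$,
$$y_{k+1}-m(T_k)\le C\sqrt{V_k}\,v^{(1-\theta)/2}+C\gamma\le Cv^{1/4}V_k^{1-\theta}.$$
For $v$ small enough, the right side is at most $\eta_k/2$. Hence $y_{k+1}\le y_k-\eta_k/2$. The sequence $y_k$ is bounded, and there are two cases.

1. If $\theta=1$, then $\eta_k\ge c_0$, and so $M\le C$.
2. If $\theta=1/2$, then $|y_k|+\sqrt\gamma\le \eta_k+C\sqrt{V_k}\le C\eta_k$. Therefore
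$$y_{k+1}\le y_k-c\,(|y_k|+\sqrt\gamma).$$
While $y_k\ge0$, each step multiplies $y_k+\sqrt\gamma$ by at most $1-c$. Afterwards, each step multiplies $|y_k|+\sqrt\gamma$ by at least $1+c$. Thus $M\le C\log(1/\gamma)$.

For the first integer $M$ above the relevant bound, we must therefore have $\beta>\gamma^{4M+3}T_{\max}$. Letting $\varepsilon\downarrow\epsilon(\lambda)$ completes the proof of parts 1 and 2 of Theorem 1.

## V. A Multiscale Time-Sharing Scheme

In this section the channel is transparent and (4) holds. Choose directions $e_i$ with $a_i(e_i)=1$. We use profiles equal to $\pi_i^\circ+\Delta_i(\tau)$ on $[0,1)$ and idle elsewhere. By (4) and continuity, there is $c_1>0$ such that, for all sufficiently small perturbations,
$$\Phi_i\ge c_1\ \text{ when user } i' \text{ is idle},\qquad |\Phi_i|\le c_1\ \text{ when user } i' \text{ is active}.\tag{18}$$

The linear bound needs only one step. Fix a small $\xi\le c_1/2$ with $\Phi_i(\xi e_i,0)\ge\xi/2$. Let $\Delta_i=\xi e_i$ on $[0,s_0)$ and $\Delta_i=0$ on $[s_0,1)$. At a shift $s\ge s_0$, the integral of $\Phi_i$ over $[0,t]$ is at least $\frac\xi2\min\{t,s_0\}$. At the shift $-s$, user $i$ gains at least $c_1\min\{t,s\}$. It loses at most $\xi s_0$, and only if $t>s$. In both cases the integral is at least $\xi s_0t/2$. Proposition 2 with $s_0=C\gamma$ gives $\epsilon(\lambda)\le C\gamma$.

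At a saddle we combine two effects. A *trend* makes each user more aggressive near its own deadline. This moves rate to the user who finishes first, and the other user is repaid when it has the channel to itself. The trend helps little at small shifts, so we add an *oscillation* that lets the users time-share at those shifts.

Let $\sigma\ge1$, let $\rho\geq2$ be a power of two, and let $M\ge2$. Put
$$f_k:=\rho^{-k},\qquad\tau_0:=0,\qquad\tau_1:=\rho^{1-M(M+1)/2},\qquad\tau_k:=\tau_{k-1}/f_k\quad(k\ge2).$$
Then $\tau_M=1$. Call $[\tau_{k-1},\tau_k)$ *stage* $k$, and define the trend by $f(\tau):=f_k$ on stage $k$.

Each stage $k\ge2$ splits into octaves $[y,2y)$. Cut each of these octaves into $\rho^k$ *cells* of length $f_ky$. The oscillation $z$ takes the values $\sigma f_k,-\sigma f_k,\sigma f_k,\dots$ on consecutive cells. Stage 1 is a single cell, on which $z=0$.

For $t\ge0$ and $s\ge\tau_1$, define
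$$Z(t):=\int_0^tz,\qquad G(t):=\int_0^tf^2,\qquad P:=\int_0^t\big(f(\tau)-f(\tau+s)\big)d\tau.$$
Call $\tau$ *misaligned* if $\tau$ and $\tau+s$ lie in different cells. Let $W$ be the integral of $f^2$ over the misaligned points of $[0,t]$.

**Lemma 5.** *For every $\delta\in(0,1)$,*
$$W\le\delta\,G(t)+\frac{3P}{\delta(\rho-1)},\tag{19}$$
$$|Z(t)|+|Z(t+s)-Z(s)|\le3\sigma G(t)+\frac{2\sigma P}{\rho-1}.\tag{20}$$

*Proof.* Splitting $f$ into its downward steps gives $P=\sum_{k\ge2}P_k$, where
$$P_k=(\rho-1)f_k\,\big|[0,t]\cap[\tau_{k-1}-s,\tau_{k-1})\big|.$$
Stage 1 contributes $f_1^2\min\{t,\tau_1\}=P_2/(\rho-1)$ to $W$. Now consider a stage $k\ge2$ that meets $[0,t]$, so that $P_k=(\rho-1)f_k\min\{s,\tau_{k-1}\}$. Its octaves are of two kinds.

- Suppose $s\le\delta f_ky$. The misaligned points form the final piece of each cell, of relative length at most $\delta$. They fill at most a fraction $\delta$ of the part of the octave that lies in $[0,t]$. Over all stages, these octaves contribute at most $\delta G(t)$.
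- The remaining octaves satisfy $f_ky\le\min\{s,\tau_{k-1}\}/\delta$, because $f_ky\le f_k\tau_k=\tau_{k-1}$. Their lengths form a geometric progression, so they contribute at most $2f_k\min\{s,\tau_{k-1}\}/\delta=2P_k/(\delta(\rho-1))$.

Summing the contributions proves (19).

The function $Z$ returns to zero after every pair of cells, and $f$ is nonincreasing. Hence
$$0\le Z(\tau)\le\sigma f(\tau)^2\tau\le\sigma G(\tau).$$
If $s\le t$, this gives $|Z(t+s)-Z(s)|\le\sigma G(2t)\le2\sigma G(t)$. If $s>t$, let $k\ge2$ be the stage containing $s$. Then
$$|Z(t+s)-Z(s)|\le\min\{\sigma f_kt,\,2\sigma f_k^2s\}\le2\sigma f_k\min\{t,\tau_{k-1}\}=\frac{2\sigma P_k}{\rho-1}.$$
This proves (20). ∎

Let $q_i$ be the quadratic term of $\Phi_i$ at $0$. At a saddle there is a direction $w=(w_1,w_2)$ with $q_1(w)+q_2(w)=2\chi>0$. Scale $w$ so that $|a_i(w_i)|\le1$. Put $\nu_1:=\chi-q_1(w)$ and $\nu_2:=0$, so that $q_i(w)+\nu_i-\nu_{i'}=\chi$ for both users. Define
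$$\Delta_i(\tau):=\big(f(\tau)+\nu_iz(\tau)^2\big)e_i+z(\tau)w_i,\qquad\tau\ge0.\tag{21}$$
We shall take $\rho$ large in terms of $\sigma$. Then $z^2\le f$, the perturbations (21) define valid input laws, and (18) applies. Write
$$\Phi_i\big(\Delta_i(\tau),\Delta_{i'}(\tau')\big)=f(\tau)-f(\tau')+a_i(w_i)z(\tau)-a_{i'}(w_{i'})z(\tau')+E_i(\tau,\tau').\tag{22}$$

By Taylor's theorem there is $B\ge\chi$, independent of $\sigma$, $\rho$ and $M$, with two properties. First, $|E_i|\le B\sigma^2f(\min\{\tau,\tau'\})^2$ everywhere. Second, if $\tau$ and $\tau'$ share a cell beyond stage 1, then $\Delta=zw+O(f)$ there, and so
$$E_i=\chi z^2+O(f|z|+f^2+|z|^3)\ge(\chi\sigma^2-B\sigma)f^2.$$
Since $s\ge\tau_1$, every point of stage 1 is misaligned. Therefore the integrals of $E_i(\tau,\tau+s)$ and of $E_i(\tau+s,\tau)$ over $[0,t]$ are both at least
$$(\chi\sigma^2-B\sigma)G(t)-2B\sigma^2W.$$

Apply Lemma 5 with $\delta=\chi/(4B)$. For either order of the arguments, the last three terms of (22) integrate to at least
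$$\Big(\frac{\chi\sigma^2}2-(B+3)\sigma\Big)G(t)-\frac{2\sigma+24B^2\sigma^2/\chi}{\rho-1}\,P.$$
Fix $\sigma$ so that the coefficient of $G(t)$ is at least 1. Then fix $\rho\ge3/c_1$ so large that the fraction is at most 1. Neither choice depends on $M$. Since $P\le\int_0^sf\le s/\rho$, we obtain
$$\int_0^t\Phi_i\big(\Delta_i(\tau),\Delta_{i'}(\tau+s)\big)d\tau\ge G(t),\tag{23}$$
$$\int_0^t\Phi_i\big(\Delta_i(\tau+s),\Delta_{i'}(\tau)\big)d\tau\ge G(t)-2s/\rho.\tag{24}$$

Now make the profiles idle outside $[0,1)$, and let $t\le1$. Note that $G(t)\ge\rho^{-2M}t$. There are two cases.

1. At the shift $s\ge\tau_1$, (18) shows that making user $i'$ idle beyond time 1 cannot decrease the integral in (23).
2. At the shift $-s$, user $i'$ is idle for $\tau<s$. If $t\le s$, the integral of $\Phi_i$ over $[0,t]$ is at least $c_1t$. Otherwise (24) shows that it is at least $(c_1-2/\rho)s+G(t-s)$.

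In both cases the integral is at least $\rho^{-2M}t$. Thus (6) holds with $s_0=\tau_1$ and $\lambda'=\lambda^*+\rho^{-2M}/\max_i\mu_i$. The largest $M$ with $\lambda'>\lambda$ is $\log(1/\gamma)/(2\log\rho)+O(1)$. Proposition 2 gives
$$\epsilon(\lambda)\le\frac2\alpha\,\rho^{1-M(M+1)/2}\le2^{-c\log^2(1/\gamma)}.$$
This completes the proof of Theorem 1.

## VI. Exploring Theorem 1: The Collision Channel

Consider a two-user slotted collision channel [7] in which packets identify their sender. Each input alphabet is $\{0,1,\dots,Q\}$, where $Q\ge2$ and $0$ is the idle symbol. Both receivers observe $(x_1,x_2)$ if $x_1x_2=0$, and a collision symbol otherwise.

**Proposition 3.** *For this channel, $\lambda^*=1+\frac14\log Q$. For fixed $Q$ and $D$, as $\gamma\downarrow0$,*
$$\epsilon(\lambda^*+\gamma)=\begin{cases}\Theta(\gamma),&2\le Q\le7,\\[2pt] 2^{-\Theta(\log^2(1/\gamma))},&Q\ge8.\end{cases}$$

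*Proof.* Let $p_i:=\Pr(\boldsymbol x_i\ne0)$, $L_i:=H(\boldsymbol x_i|\boldsymbol x_i\ne0)$ and $L:=\log Q$. Let $h_b$ be the binary entropy function. The output determines $\boldsymbol x_i$ except in a collision, and there $\boldsymbol x_{i'}$ gives no further information. Hence
$$I_i=J_i=h_b(p_i)+p_i(1-p_{i'})L_i,\tag{25}$$
and the channel is transparent.

If $p_i\le p_{i'}$, then $J_i\le h_b(p_i)+p_i(1-p_i)L\le1+L/4$. Both users reach this value exactly when $p_1=p_2=1/2$ and the packets are uniform. This gives $\lambda^*$ and (R1). Condition (4) holds because $1+L/2>\lambda^*$.

Put $\xi_i:=p_i-1/2$. The linear term of $J_i$ at $\pi^\circ$ is $\frac L2(\xi_i-\xi_{i'})$. Moreover, $J_i=p_{i'}h_b(p_i)+(1-p_{i'})H(\pi_i)$ has a negative definite Hessian in $\pi_i$. So (R2) holds, and we may take $F=J_1+J_2$. Then
$$F-2\lambda^*=\sum_i\big(h_b(p_i)-1\big)-2L\xi_1\xi_2-\sum_ip_i(1-p_{i'})(L-L_i).$$
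The last sum is nonnegative, and its quadratic term is a positive definite form in the two packet laws alone. By Pinsker's inequality, the other terms add up to at most
$$-\frac2{\ln2}\big(\xi_1^2+\xi_2^2+\xi_1\xi_2\ln Q\big),\tag{26}$$
with equality to second order.

The form (26) is negative definite on the line $\xi_1=\xi_2$, which gives (R3). If $Q<e^2$, it is negative definite everywhere, so $\pi^\circ$ maximizes $F$ globally. If $Q>e^2$, it is positive for $\xi_1=-\xi_2\neq0$, so $\pi^\circ$ is a saddle. Since $7<e^2<8$, Theorem 1 gives the result. ∎

*Remark 1.* Here $\lambda^*>1$, so the bits must arrive in batches. To keep the single-bit arrivals of [1], erase each output independently with a large fixed probability. This multiplies all the mutual informations by one constant and changes nothing else in the proof. ◊

*Remark 2.* Let $I_i^*:=I_i(\pi_i,\delta_{x_{i'}^*})$. For inputs with $I_i^*>I_i$, the bound in [1, Theorem 1] for treating interference as noise is
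$$\kappa\max_i\frac{\lambda-I_i/r_0}{I_i^*-I_i},$$
where $r_0\ge1$ and $\kappa>0$ depends only on $\lambda D$. On a transparent channel, the bound there for decoding interference is no smaller. Since $\min_iI_i\le\lambda^*$, both bounds are at least $c\gamma$ for every such choice of inputs.

The gap is wider on the collision channel. By [1, Lemma 1], the scheme requires $I_i^*>2\lambda$ for each user with $I_i\le\lambda$. At $\pi^\circ$ we have $I_i^*=1+L/2<2\lambda^*$, so admissible inputs stay away from $\pi^\circ$. By (R1), the bound therefore stays bounded away from zero as $\gamma\downarrow0$. ◊

## VII. Discussion and Concluding Remarks

For regular transparent channels satisfying (4), we have determined the order of $\log(1/\epsilon(\lambda^*+\gamma))$ at peaks and at saddles. It is $\log(1/\gamma)$ at a peak and $\log^2(1/\gamma)$ at a saddle. In the second case, tolerating a small outage level $\varepsilon$ buys a rate increase larger than any fixed positive power of $\varepsilon$. The results are asymptotic, and we have not optimized the constants.

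Three problems remain open:

1. Determining whether $\log(1/\epsilon(\lambda^*+\gamma))/\log^2(1/\gamma)$ converges at a saddle, and finding its limit.
2. Treating degenerate maximizers, including those with singular $\nabla^2F(\pi^\circ)$.
3. Finding the onset of outage on channels that are not transparent. The lower bounds still hold there under regularity, but outage may begin below $\lambda^*$.

## Appendix A: Proof of Proposition 1

Take a code sequence whose two outage probabilities are below $\varepsilon$. Fix a small $\zeta>0$ and then a large $n$, and let $N:=\lceil n/\lambda\rceil$. Number each user's slots by the integers, with slot 1 at its activation. Let $\pi_i(\tau)$ be the law of the input of Tx $i$ in its slot $N-\lfloor N\tau\rfloor$.

The bit-error-rate of user $i$ depends on $(d_1,d_2)$ only through the offset $k=\lceil d_{i'}n\rceil-\lceil d_in\rceil$. Call $k$ *bad for user $i$* if this rate exceeds $\zeta$. By the reverse Fatou lemma, the bad offsets have probability less than $\varepsilon$ for large $n$. Each $k$ with $|k|\le N\alpha/2+1$ has probability at least
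$$\frac{\lfloor Dn\rfloor-|k|}{(Dn)^2}\ge\frac1{3Dn}.$$
So at most $3Dn\varepsilon$ of these offsets are bad for each user. Let $\mathcal B$ consist of the $s\in[-\alpha/2,\alpha/2]$ for which $\lfloor Ns\rfloor$ or $\lceil Ns\rceil$ is bad for some user. Then $|\mathcal B|\le12Dn\varepsilon/N\le\beta$.

Fix an offset $k$ that is not bad for user $i$, and fix $0\le j\le N$. Let $\boldsymbol u$ consist of the bits of user $i$ with index above $\lambda j+\zeta n$. Let $\boldsymbol w$ consist of its other bits, its arrival times and all inputs of user $i'$. Then $\boldsymbol u$ and $\boldsymbol w$ are independent. Put $N':=\lceil(1+\zeta)N\rceil$, and let $\boldsymbol y$ be the outputs at Rx $i$ in slots $1,\dots,N'$.

We have $\boldsymbol T_{i,n}\le N'$ with probability $1-o(1)$. So the bits can be estimated from $\boldsymbol y$ and $\min\{\boldsymbol T_{i,n},N'+1\}$ with bit-error-rate at most $2\zeta$. Fano's inequality and the concavity of $h_b$ give
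$$I(\boldsymbol u;\boldsymbol y|\boldsymbol w)\ge\lambda(N-j)-n\big(\zeta+h_b(2\zeta)\big)-O(\log n).$$

Expand the left side by the chain rule, and divide the slots into three groups.

1. By Chebyshev's inequality, no bit of $\boldsymbol u$ has arrived by slot $j$, except on an event whose probability is $o(1)$ uniformly in $j$. This event is determined by $\boldsymbol w$. So slots $1,\dots,j$ contribute $o(n)$.
2. The channel is memoryless and the two inputs are independent. So each slot in $(j,N]$ contributes at most the value of $J_i$ at the two input laws of that slot.
3. The slots in $(N,N']$ contribute $O(\zeta n)$.

Dividing by $N$ gives (5) for $t=1-j/N$ and $s=k/N$, with $O(\zeta+h_b(2\zeta))+o(1)$ in place of $\beta$. For such $t$, the integral is affine in $s$ between consecutive multiples of $1/N$. Passing to an arbitrary $t$ costs $O(1/N)$. For small $\zeta$ and large $n$, the total error is below $\beta$. ∎

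## Appendix B: Proof of Proposition 2

Take $T_{i,n}=N:=\lceil n/\lambda\rceil$, and put $b_l:=\max\{0,\lfloor\lambda l-n^{3/4}\rfloor\}$. By Hoeffding's inequality, with probability $1-o(1)$ each user has at least $b_l$ bits by its slot $l$, for every $l\le N$. Otherwise the encoder substitutes zeros for the missing bits, and we count an error.

For each slot $l$ and each string of $b_l$ bits, draw an independent symbol from $\pi_i(1-l/N)$. In slot $l$, Tx $i$ sends the symbol assigned to its first $b_l$ bits.

For an offset $k$, let $W_{k,l}(y|x)$ be the channel of user $i$ in slot $l$, averaged over the interfering law $\pi_{i'}(1-(l-k)/N)$. Let $\Lambda_{k,l}(x,y)$ be $W_{k,l}(y|x)$ divided by its mean over $x\sim\pi_i(1-l/N)$, with $0/0:=0$. A string of $b_N$ bits with codeword $(x_l)$ is *plausible* if, for some $|k|\le Dn+1$,
$$\sum_{l=j+1}^N\log\Lambda_{k,l}(x_l,y_l)\ge\lambda'(N-j)-n^{3/4}\qquad\text{for all }0\le j\le N.\tag{27}$$
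The receiver outputs the first plausible string, if there is one, and guesses the remaining bits. It does not need to know the offset.

Suppose that the true offset satisfies $|k|/N\ge s_0$. For the transmitted string and this $k$, the summands in (27) are independent and uniformly bounded over the random code. The profiles have finitely many steps, so (6) shows that their sum has mean at least $\lambda'(N-j)-O(1)$. By Hoeffding's inequality, the transmitted string is plausible except with probability $e^{-\Omega(\sqrt n)}$.

At most $2^{\lambda(N-j)+1}$ strings first differ from the transmitted one at a position in $(b_j,b_{j+1}]$. After slot $j$, the symbols of any such string are independent of the outputs. The product of its ratios $\Lambda$ therefore has mean at most 1 under every candidate offset. By Markov's inequality and a union bound, one of these strings is plausible with probability at most
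$$O(n)\,2^{-(\lambda'-\lambda)(N-j)+n^{3/4}}.$$
Sum this over $j\le N-n^{4/5}$. Except with probability $e^{-\Omega(\sqrt n)}$, all but $O(n^{4/5})$ bits are decoded correctly.

There are two receivers and $O(n)$ offsets. Hence one sequence of deterministic code pairs has vanishing bit-error-rates at all offsets with $|k|/N\ge s_0$ simultaneously. If $\lambda|d_1-d_2|>s_0$, the true offset is of this kind for all large $n$. Finally, $\Pr(\lambda|\boldsymbol d_1-\boldsymbol d_2|\le s_0)\le2s_0/\alpha$. ∎
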